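\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\lab}{lab}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\RE}{\mathrm{RE}}

\title[Outperformance from half of the optimal solution]{Outperformance Inverse Optimization with Tight Constraints: Half of the Optimal Solution Suffices for Oracle-Efficient Learning, and Under LWE Less Does Not}
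\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Outperformance inverse optimization asks for objective weights whose optimal solutions dominate an agent's actions in every component. Polynomially many observations suffice for integer programs, but the known methods for computing the weights are local. We study the realizable case, where the action is a part of the unique optimal solution under an unknown weight, and we count a call to a mixed-integer solver as one step. Suppose that the optimal solution of an integer program in dimension $d$ meets all constraints with equality. The agent keeps each unit of it independently with probability $p$, and an adversary may then restore any dropped units. For $p\ge1/2$ and any state distribution, we learn in polynomial time, from $O(d(d+\log(1/\beta))/\varepsilon)$ observations, a weight that reproduces the hidden optimal solution with error $\varepsilon$ and confidence $1-\beta$. For every fixed $p<1/2$, assuming the hardness of learning with errors (LWE), there are such programs with general integer variables and easy forward problems on which no polynomial-time learner outperforms the agent with non-negligible probability. The method extends to all bounded mixed-integer linear programs under a stochastic-order condition on the agent. Under that condition it also supplies an initial point from which, with high probability, one exact iteration of DC optimization reaches a global minimizer.
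\end{abstract}

\maketitle

\section{Introduction}

Inverse optimization infers an objective function from the decisions of an agent \citep{ahuja2001,chan2025}. If the decisions are optimal, each of them confines the weights of a linear objective to a convex cone, and learning is a convex problem even when the forward problem is a mixed-integer linear program (MILP). Recorded decisions, however, often fall short of the optimum.

\citet{kitaoka2026a} introduced outperformance inverse optimization for this situation. The goal is a weight whose optimal solution is at least as large as the agent's action in every component. He proved that weights with this property on the observations generalize to new states, and proposed gradient and DC (difference of convex) methods for a nonconvex surrogate loss. These methods are not guaranteed to find such a weight. His first open question asks when DC optimization reaches a global minimizer and how it can be made to do so. The difficulty is that an observation now confines the weight to a union of cones, one for each optimal solution that the action could have come from.

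We show that the answer depends on how much of the optimal solution the agent keeps. The idea is easiest to see in an assignment problem. Suppose that we observe a random half of the pairs of an optimal assignment. The observed pairs form an optimal assignment among their own endpoints, so they are an exact demonstration for a smaller problem. The missing pairs form an exact demonstration of the same kind, \emph{with the same distribution}. A weight learned from the observed halves therefore generalizes to the missing halves. It fills them in, and a second convex problem learns from the completed solutions.

Throughout, the action is assumed to be dominated by the unique optimal solution under a true weight, and running times count a call to a MILP solver as one step. A problem is \emph{tight} if that optimal solution meets every constraint with equality. We make four contributions.

\textbf{A polynomial-time method}\ \ For any bounded MILP and any state distribution, we recover the hidden optimal solution with error $\varepsilon$ and confidence $1-\beta$ from $O(Cd(d+\log(1/\beta))/\varepsilon)$ observations, provided that the part the agent keeps stochastically dominates the part it drops up to a factor $C$ (Theorem~\ref{thm:main}). We have $C=1$ for tight integer programs in which each unit is kept independently with probability at least $1/2$, even if an adversary restores dropped units. We also have $C=1$ for sparse 0-1 packing problems with a small drop rate (Proposition~\ref{prop:balanced}).

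\textbf{A sharp threshold}\ \ Under the LWE assumption, every fixed retention probability below $1/2$ makes outperformance intractable for tight integer programs, even for learners that need not output a weight. For agents that keep at least $\varphi(t)$ out of $t$ units, with $\varphi$ nondecreasing, the same problems are tractable exactly when $\varphi(t)\ge t/2$ for all $t$. Without tightness, every fixed retention probability below $1$ is intractable in general (Theorem~\ref{thm:hard}, Corollary~\ref{cor:threshold}). The lower bounds for random retention use general integer variables.

\textbf{Global minimization by DC optimization}\ \ Under the same stochastic-order condition, we compute from auxiliary observations an initial point from which one exact DC iteration reaches a global minimizer with high probability. For tight problems in which at least half of every component is kept, this holds deterministically and needs no auxiliary data (Corollary~\ref{cor:dc}).

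\textbf{Adversarial states}\ \ If the condition holds in every round, any online learner that makes at most $M$ mistakes on optimal actions yields one that makes $O(CM^2)$ expected mistakes on degraded actions, with adaptively chosen states (Theorem~\ref{thm:online}).

\section{Related work}

\paragraph{Learning from optimal actions}
\citet{ahuja2001} solve inverse problems with a forward oracle and the ellipsoid method. Gradient methods with the same oracle appear in \citet{barmann2017} and \citet{kitaoka2026b}, and efficient online methods with optimal regret in \citet{gupta2026}. Using the scenario approach of \citet{campi2008}, \citet{fatemi2026} obtain the tight generalization rate $d/N$ from $N$ optimal actions.

\paragraph{Learning from suboptimal actions}
The estimator of \citet{aswani2018} is consistent under noise but NP-hard to compute. The suboptimality loss \citep{mohajerin2018} is convex, but it is biased by one-sided degradation (Example~\ref{ex:sub}). Corruption-robust online methods \citep{oki2026,cai2026} have guarantees that worsen with the total corruption, which in our setting can grow linearly with the number of observations. Theorem~6.3 of \citet{kitaoka2026a} allows arbitrary degradation, but presupposes a weight that is consistent with all observations.

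\paragraph{Partial solutions}
Partial inverse optimization seeks weights under which a given partial solution extends to an optimum. Some matroid versions are tractable \citep{berczi2025}. Other versions are NP-hard for easy forward problems \citep{gassner2010}, and $\Sigma_2^{\mathrm{P}}$-complete for many hard ones when the weights have bounds \citep{grune2026}. These results concern a single worst-case instance. In machine learning, partial labels have been treated by empirical risk minimization \citep{liu2014} and by nonconvex training \citep{lou2012}.

\paragraph{Position of this paper}
We identify a condition under which the nonconvex learning problem is solved globally in oracle-polynomial time, and show under LWE that it is sharp for tight integer programs. Several ingredients are classical. That a part of an optimal integer solution is optimal for its own right-hand side underlies Gomory's group relaxation and Gr\"obner methods \citep{gomory1969,thomas1995}. Our agent is semi-random in the sense of \citet{blum1995} and \citet{feige2001}. We use the stable compression argument of \citet{bousquet2020}, the use of small batches against rare wrong labels from \citet{kearns1993}, and a thinning argument of \citet{liggett1997}. The lower bound follows the route from decryption to learning of \citet{kearns1994} and \citet{klivans2009}. The new steps are the transfer of generalization from the kept part to the missing part (Lemma~\ref{lem:transfer}), and an integer program that hides a choice when the agent keeps just under half (Appendix~\ref{app:hard}).

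\section{Problem setting}

Fix $d\ge1$ and $I\subseteq\{1,\ldots,d\}$, and let $\M:=\{y\in\R^d_{\ge0}\mid y_i\in\Z\text{ for }i\in I\}$. We speak of an \emph{integer program} when $\M=\Z^d_{\ge0}$. A state $s$ specifies a rational $m\times d$ matrix $A=A(s)$ and a rational vector $b=b(s)$, where $m$ may depend on $s$. We require that $\{y\ge0\mid Ay\le0\}=\{0\}$, so the sets
\[
    F_s(c):=\{y\in\M\mid Ay\le c\}\qquad(c\in\R^m)
\]
are bounded. The feasible region is $\X(s):=F_s(b)$, and the forward problem maximizes $\langle\theta,y\rangle$ over it. An equality constraint is written as two inequalities. Inequalities between vectors are componentwise. For $x\in\M$, the dominance-constrained region is
\[
    \X_{\ge x}(s):=\{y\in\X(s)\mid y\ge x\}=x+F_s(b-Ax).
\]

The learner has a deterministic oracle that, for rational $c$ and any rational objective, returns an optimal point of $F_s(c)$ of polynomial encoding length. It covers both oracles of \citet{kitaoka2026a} and, like a MILP solver, also accepts other right-hand sides. We write $x^*(\theta;x,s)$ for the resulting optimal point of $\X_{\ge x}(s)$. \emph{Polynomial time} means time polynomial in the encoding length of the input, with unit cost per oracle call. All events below are taken to be measurable.

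Observations $(s,x)$ of a state and an action are drawn i.i.d.\ from a distribution $\PP$. Let $\Delta^{d-1}$ be the probability simplex.

\begin{assumption}[Realizability]\label{assu:real}
There is $\theta^*\in\Delta^{d-1}$ such that, almost surely, the forward problem has a unique optimal solution $v=v(s)$ under $\theta^*$, and $x$ is a rational point of $\M$ with $x\le v$.
\end{assumption}

Our methods do not need $x$ to be feasible, so $x$ may also be a partial record of a solution. Feasibility is automatic when $A\ge0$.

\begin{definition}\label{def:agents}
The problem is \emph{tight} if $Av=b$ almost surely. For an integer program, we define two kinds of agents.
\begin{enumerate}
\item The agent is \emph{$p$-retaining} if $\xi\le x\le v$, where, given $s$, the $\xi_i\sim\mathrm{Bin}(v_i,p)$ are independent. Within this range $x$ may depend arbitrarily on $s$, $\xi$ and $\theta^*$.
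\item Let $\varphi\colon\Z_{\ge0}\to\Z_{\ge0}$ be nondecreasing with $\varphi(t)\le t$. The agent is \emph{$\varphi$-bounded} if $\varphi(v_i)\le x_i\le v_i$ for all $i$.
\end{enumerate}
\end{definition}

Tight problems include assignment, perfect matching, transportation, set partitioning, and paths in acyclic networks. Any MILP becomes tight if its slack variables count as components of the action. A $p$-retaining agent may keep different items at unknown, state-dependent rates between $p$ and $1$.

\section{Performance metrics}

We say that $\theta$ \emph{selects} $u$ in a set $Z$ if $u$ is the unique maximizer of $\langle\theta,\cdot\rangle$ over $Z$. This is unchanged by positive scaling of $\theta$, so we normalize positive weights to $\Delta^{d-1}$ without comment. The generalization error of \citet{kitaoka2026a} and the \emph{recovery error} are
\begin{align*}
    \GE(\theta)&:=\PP\bigl(\theta\text{ does not select a point }y\ge x\text{ in }\X(s)\bigr),\\
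    \RE(\theta)&:=\PP\bigl(\theta\text{ does not select }v(s)\text{ in }\X(s)\bigr).
\end{align*}
We have $\GE\le\RE$. Our upper bounds concern $\RE$ and our lower bounds concern $\GE$, which is the stronger statement in each case.

A weight is \emph{consistent} with observations $(s^n,x^n)_{n=1}^N$ if it selects a point dominating $x^n$ in every $\X(s^n)$. Consistent weights are zeros of the nonnegative outperformance suboptimality (OS) loss
\[
    \bar\ell^{\mathrm{OS}}(\theta):=\frac1N\sum_{n=1}^N\Bigl[\max_{y\in\X(s^n)}\langle\theta,y\rangle-\max_{y\in\X_{\ge x^n}(s^n)}\langle\theta,y\rangle\Bigr].
\]
Replacing the second maximum by $\langle\theta,x^n\rangle$ gives the convex suboptimality loss. It can fail on the simplest instances that we consider.

\begin{example}\label{ex:sub}
Let $\M=\Z^2_{\ge0}$, $\theta^*=(1,0)$ and $x=v/2$. The constraint is $y_1+y_2\le2$ with probability $1/4$ and $y_1+2y_2\le4$ otherwise, so the problem is tight. At $\theta=(t,1-t)$, the expected suboptimality loss is
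\[
    \tfrac14\bigl(2\max\{t,1-t\}-t\bigr)+\tfrac34\bigl(\max\{4t,2-2t\}-2t\bigr).
\]
Its only minimizer is $t=1/3$. This weight selects $(0,2)\not\ge(1,0)$ at the first state and has a tie at the second, so $\GE=1$.
\end{example}

\section{Proposed method}

\subsection{The kept part and the missing part}

Let $\sigma:=b-Av$ be the slack of the hidden optimal solution. With $m$ oracle calls, the learner can compute the slack that every completion of $x$ leaves:
\begin{equation}\label{eq:r}
    r_j:=\min_{y\in\X_{\ge x}(s)}(b-Ay)_j\qquad(j=1,\ldots,m).
\end{equation}
We have $0\le r\le\sigma$, and $r=\sigma=0$ for tight problems. The \emph{kept part} and the \emph{missing part} of an observation are
\[
    z:=(x,r),\qquad \bar z:=(v-x,\sigma-r).
\]
Call $U\subseteq\R^{d+m}$ an \emph{upper set} if $w\in U$ and $w'\ge w$ imply $w'\in U$.

\begin{definition}\label{def:balanced}
Let $C\ge1$. The agent is \emph{$C$-balanced} if, for almost every $s$ and every upper set $U$,
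\[
    \PP(\bar z\in U\mid s)\le C\,\PP(z\in U\mid s).
\]
\end{definition}

\begin{proposition}\label{prop:balanced}
Suppose that Assumption~\ref{assu:real} holds.
\begin{enumerate}
\item Let the problem be tight, and let $x\ge\xi$ for a random vector $\xi$ that has the same law as $v-\xi$ given $s$. Then the agent is $1$-balanced. This covers $p$-retaining agents with $p\ge1/2$, agents with $x\ge v/2$, and agents that keep each component in full independently with probability at least $1/2$.
\item Consider an integer program with $A\ge0$ whose rows include $y_i\le1$ for all $i$. Suppose that each variable shares a row with at most $D$ variables, itself included. Then every $p$-retaining agent with $p\ge1-1/(4D^3)$ is $1$-balanced.
\item If $\PP(x=v\mid s)\ge\pi>0$ for almost every $s$, the agent is $(1/\pi)$-balanced.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:balanced}. Part (2) includes matchings and independent sets in graphs of bounded degree. Part (3) includes the knapsack experiment of \citet{kitaoka2026a}, where $\pi\ge0.8^{19}>1/70$. In parts (1) and (2), the probability of observing a complete optimal solution can be exponentially small.

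The \emph{reduced region} of an observation is
\[
    G(s,x):=F_s(Ax+r).
\]
For a tight problem, it consists of the plans that use no more resources than the agent did. The following lemma is the basis of the method.

\begin{lemma}[Transfer]\label{lem:transfer}
Under Assumption~\ref{assu:real}, the following hold.
\begin{enumerate}
\item Almost surely, $\theta^*$ selects $x$ in $G(s,x)$.
\item If $\bar z\le z$ and $\theta$ selects $x$ in $G(s,x)$, then $\theta$ selects $v$ in $\X_{\ge x}(s)$.
\item If the agent is $C$-balanced, then every $\theta\in\R^d$ satisfies
\[
    \PP\bigl(\theta\text{ does not select }v\text{ in }\X_{\ge x}(s)\bigr)
    \le C\,\PP\bigl(\theta\text{ does not select }x\text{ in }G(s,x)\bigr).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. The left side of (3) involves the unobserved solution $v$. The right side is the error in a noiseless inverse problem whose data the learner can compute.

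\subsection{Algorithm}

A \emph{pair} $(Z,u)$ consists of a set $Z=F_s(c)$ and a point $u\in Z$, with $c$ and $u$ rational. Define
\[
    \K(Z,u):=\{\theta\in\R^d\mid\langle\theta,u-y\rangle\ge\|u-y\|_\infty\text{ for all }y\in Z\}.
\]
Every weight in $\K(Z,u)$ selects $u$ in $Z$. For a finite list of pairs, let $\Fit$ return the lexicographically smallest $\theta\ge\one$ that lies in all the sets $\K(Z,u)$, or $\one$ if there is none. For $\eta,\beta\in(0,1)$, put
\[
    N_0(\eta,\beta):=2d\left\lceil\frac{\ln(4^d/\beta)}{d\eta}\right\rceil=O\!\left(\frac{d+\log(1/\beta)}{\eta}\right).
\]

\begin{lemma}\label{lem:fit}
\begin{enumerate}
\item $\Fit$, and membership in $\K(Z,u)$, can be computed in polynomial time.
\item If $\theta^*\ge0$ selects $u$ in $Z$ for every pair of the list, the output of $\Fit$ lies in all the sets $\K(Z,u)$.
\item Suppose that the list consists of $N_0(\eta,\beta)$ i.i.d.\ pairs, in which $\theta^*\ge0$ almost surely selects $u$ in $Z$. With probability at least $1-\beta$, the output $\hat\theta$ has the property that $\hat\theta\notin\K(Z,u)$ with probability at most $\eta$ over a fresh pair.
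\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fit}. Algorithm~\ref{alg:main} fits the reduced problems, uses the result to complete new actions, and fits the completed actions. The completions are occasionally wrong, so the second fit is repeated on small batches and validated.

\begin{algorithm}[t]
\caption{Reduce, complete, and fit}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $C\ge1$ and $\varepsilon,\beta\in(0,1)$
\STATE Set $N_2:=N_0(\varepsilon/8,1/4)$, $N_1:=N_0(1/(4CN_2),\beta/3)$, $J:=\lceil\log_2(3/\beta)\rceil$ and $N_3:=\lceil13\ln(3J/\beta)/\varepsilon\rceil$.
\STATE Draw $N_1$ observations. Let $\theta^0$ be $\Fit$ of the pairs $(G(s,x),x)$.
\STATE For every later observation, compute the completion $\hat y:=x^*(\theta^0;x,s)$.
\STATE For $j=1,\ldots,J$, draw $N_2$ new observations and let $\theta^j$ be $\Fit$ of the pairs $(\X(s),\hat y)$.
\STATE Draw $N_3$ new observations. For each $j\ge1$, count those with $\theta^j\notin\K(\X(s),\hat y)$.
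\RETURN a weight $\theta^j$ with the smallest count.
\end{algorithmic}
\end{algorithm}

\subsection{DC optimization}

One exact iteration of the DC method of \citet[Section~5.2]{kitaoka2026a} from a point $\theta^0$ has two steps. It computes the branch $y^n:=x^*(\theta^0;x^n,s^n)$ for $n=1,\ldots,N$, and then minimizes over $\Delta^{d-1}$ the convex function
\begin{equation}\label{eq:branch}
    \frac1N\sum_{n=1}^N\Bigl[\max_{y\in\X(s^n)}\langle\theta,y\rangle-\langle\theta,y^n\rangle\Bigr]\;\ge\;\bar\ell^{\mathrm{OS}}(\theta).
\end{equation}
Call $\theta^0$ \emph{exact} if $y^n=v(s^n)$ for all $n$.

\begin{corollary}\label{cor:dc}
Suppose that Assumption~\ref{assu:real} holds. From an exact initial point, one exact DC iteration reaches a global minimizer of $\bar\ell^{\mathrm{OS}}$, and $\Fit$ of the pairs $(\X(s^n),y^n)$ is consistent with all $N$ observations. Exact initial points are obtained in polynomial time as follows.
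\begin{enumerate}
\item Let the agent be $C$-balanced. Then $\Fit$ of the pairs $(G(s,x),x)$ from $N_0(\beta/(2CN),\beta/2)$ additional independent observations is exact with probability at least $1-\beta$.
\item Let the problem be tight and $x^n\ge v(s^n)/2$ for all $n$. Then $\Fit$ of the pairs $(G(s^n,x^n),x^n)$ is exact, however the observations were chosen.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:gen}. Consistency is a stronger conclusion than zero loss, since the loss can vanish merely because of ties.

\section{Generalization error analysis}

The proofs for this section are in Appendix~\ref{app:gen}. Our main upper bound is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assu:real} holds and that the agent is $C$-balanced. Algorithm~\ref{alg:main} uses
\[
    O\!\left(\frac{Cd\,(d+\log(1/\beta))}{\varepsilon}\right)
\]
observations and runs in time polynomial in their total encoding length. With probability at least $1-\beta$, its output satisfies $\GE(\hat\theta)\le\RE(\hat\theta)\le\varepsilon$.
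\end{theorem}

The bound involves no margin, no assumption on the state distribution, and no dependence on the number of vertices or the range of the variables. For $C=1$ and constant $\beta$, it has the order $d^2/\varepsilon$ that appears in the purely statistical bound for 0-1 programs of \citet[Example~6.4]{kitaoka2026a}. If the problem is tight and $x\ge v/2$ almost surely, Corollary~\ref{cor:dc}(2) and Lemma~\ref{lem:fit}(3) improve it to $N_0(\varepsilon,\beta)$, the order obtained for optimal actions by \citet{fatemi2026}.

The states need not be independent. A \emph{base learner} is a deterministic procedure that always holds a weight and may update it after seeing a pair $(Z,u)$. It makes a \emph{mistake} if its current weight does not select $u$ in $Z$. It has \emph{mistake bound} $M$ if it makes at most $M$ mistakes on every sequence of pairs in which $\theta^*$ selects $u$ in $Z$. Only the regions $\X(s)$ and $G(s,x)$ of the problem at hand need to be considered.

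\begin{theorem}\label{thm:online}
In round $t$, let the learner announce a weight, let an adaptive adversary choose $s_t$, and let the agent reveal $x_t$. Suppose that Assumption~\ref{assu:real} holds with one $\theta^*$ for all rounds, and that Definition~\ref{def:balanced} holds conditionally on the past and $s_t$. Two copies of a base learner with mistake bound $M$ yield a learner whose weight fails to select $v(s_t)$ in at most $CM(M+2)+M$ rounds in expectation, over an infinite horizon. Its overhead per round is polynomial.
\end{theorem}

\begin{example}\label{ex:ellipsoid}
For integer programs with $\X(s)\subseteq\{0,\ldots,B\}^d$, the ellipsoid method, used as by \citet{maass1994}, is a polynomial-time base learner with $M$ polynomial in $d$ and $\log B$.
\end{example}

\section{Computational lower bound}

We use the decision version of learning with errors with a polynomial modulus. A function of $\lambda$ is \emph{negligible} if it is $\lambda^{-\omega(1)}$.

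\begin{assumption}[LWE]\label{assu:lwe}
There are a polynomially bounded, efficiently computable modulus $q=q(\lambda)\ge8$ and distributions $\chi_\lambda$ on $\Z$, with $|e|>q/8$ having negligible probability, such that the following holds. For a uniform secret $w\in\Z_q^\lambda$, no randomized polynomial-time algorithm distinguishes with non-negligible advantage between independent samples $(a,\langle w,a\rangle+e\bmod q)$, where $a\in\Z_q^\lambda$ is uniform and $e\sim\chi_\lambda$, and independent uniform samples from $\Z_q^\lambda\times\Z_q$.
\end{assumption}

\citet{regev2009} derives this assumption from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

A \emph{general learner} is a randomized polynomial-time algorithm that draws observations and then, given a new state $s$, outputs any point of $\X(s)$. It \emph{succeeds} if that point dominates the agent's action at $s$, which it does not see. A method that outputs a weight $\hat\theta$ gives a general learner with success probability at least $1-\mathbb{E}\,\GE(\hat\theta)$.

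\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{assu:lwe} holds, and fix one of the following classes.
\begin{enumerate}
\item Tight problems with a $p$-retaining agent, for a fixed $p<1/2$.
\item Tight problems with a $\varphi$-bounded agent, where $\varphi(t_0)<t_0/2$ for some $t_0$.
\item Problems, not necessarily tight, with a $p$-retaining agent that satisfies $x\ge v-\one$, for a fixed $p<1$.
\end{enumerate}
For each $\lambda$ there is a distribution over learning problems in the class, all satisfying Assumption~\ref{assu:real}, on which every general learner has average success probability negligible in $\lambda$. The forward problems are integer programs with $A\ge0$. Their dimensions and entries are bounded by a polynomial in $\lambda$, and their oracle can be implemented in ordinary polynomial time for all objectives and right-hand sides.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The obstacle is purely computational: by Theorem~6.3 of \citet{kitaoka2026a}, any weight consistent with polynomially many observations has small generalization error on these problems. Theorem~\ref{thm:main}, Proposition~\ref{prop:balanced}(1) and Theorem~\ref{thm:hard} together give the threshold.

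\begin{corollary}\label{cor:threshold}
Suppose that Assumption~\ref{assu:lwe} holds, and consider all tight integer programs satisfying Assumption~\ref{assu:real}. Ask for a learner that attains $\GE\le\varepsilon$ with probability $1-\beta$, in time polynomial in $1/\varepsilon$, $\log(1/\beta)$ and the largest encoding length of an observation.
\begin{enumerate}
\item For $p$-retaining agents with fixed $p$, it exists if and only if $p\ge1/2$.
\item For $\varphi$-bounded agents, it exists if and only if $\varphi(t)\ge t/2$ for all $t$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

In the realizable case, outperformance inverse optimization reduces to noiseless inverse optimization whenever the kept part of the optimal solution stochastically dominates the missing part. The learner then recovers the optimal solution itself, and DC optimization needs one iteration from the right initial point. For tight integer programs, keeping one half is sufficient and, under LWE, necessary.

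Two questions remain. First, the hard instances in Theorem~\ref{thm:hard}(1) and (3) have components that grow with $\lambda$. We do not know the threshold for random retention when the optimal solutions are 0-1 vectors; for tight problems we have shown only that it is at most $1/2$. Second, we do not know whether a polynomial-time method can replace $d^2$ by $d$ in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem[Ahuja and Orlin(2001)]{ahuja2001} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Operations Research}, 49, 2001.
\bibitem[Aswani et~al.(2018)]{aswani2018} A.~Aswani, Z.-J. Shen, and A.~Siddiq. Inverse optimization with noisy data. \emph{Operations Research}, 66, 2018.
\bibitem[B\"armann et~al.(2017)]{barmann2017} A.~B\"armann, S.~Pokutta, and O.~Schneider. Emulating the expert: Inverse optimization through online learning. In \emph{ICML}, 2017.
\bibitem[B\'erczi et~al.(2025)]{berczi2025} K.~B\'erczi, M.~Mendoza-Cadena, and J.~Soto. Subset-constrained inverse matroid optimization. arXiv:2507.00930, 2025.
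\bibitem[Blum and Spencer(1995)]{blum1995} A.~Blum and J.~Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{Journal of Algorithms}, 19, 1995.
\bibitem[Bousquet et~al.(2020)]{bousquet2020} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem[Cai et~al.(2026)]{cai2026} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
\bibitem[Campi and Garatti(2008)]{campi2008} M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM Journal on Optimization}, 19, 2008.
\bibitem[Chan et~al.(2025)]{chan2025} T.~C.~Y. Chan, R.~Mahmood, and I.~Y. Zhu. Inverse optimization: Theory and applications. \emph{Operations Research}, 73, 2025.
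\bibitem[Fatemi et~al.(2026)]{fatemi2026} P.~Fatemi, H.~Maskan, S.~Sra, and P.~Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
\bibitem[Feige and Kilian(2001)]{feige2001} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{Journal of Computer and System Sciences}, 63, 2001.
\bibitem[Gassner(2010)]{gassner2010} E.~Gassner. The partial inverse minimum cut problem with $L_1$-norm is strongly NP-hard. \emph{RAIRO Operations Research}, 44, 2010.
\bibitem[Gomory(1969)]{gomory1969} R.~E. Gomory. Some polyhedra related to combinatorial problems. \emph{Linear Algebra and its Applications}, 2, 1969.
\bibitem[Gr\"otschel et~al.(1988)]{gls1988} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Gr\"une et~al.(2026)]{grune2026} C.~Gr\"une, D.~Henke, B.~Johannes, E.~Ley, M.~Merkert, J.~B. Orlin, and L.~Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.
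\bibitem[Gupta et~al.(2026)]{gupta2026} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem[Kearns and Li(1993)]{kearns1993} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22, 1993.
\bibitem[Kearns and Valiant(1994)]{kearns1994} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41, 1994.
\bibitem[Kitaoka(2026a)]{kitaoka2026a} A.~Kitaoka. Outperformance inverse optimization: Learning objective functions that outperform agent decisions. arXiv:2610.09890, 2026.
\bibitem[Kitaoka(2026b)]{kitaoka2026b} A.~Kitaoka. Explicit iteration complexity of exact data-driven inverse optimization for integer linear programs. arXiv:2607.22263, 2026.
\bibitem[Klivans and Sherstov(2009)]{klivans2009} A.~R. Klivans and A.~A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{Journal of Computer and System Sciences}, 75, 2009.
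\bibitem[Liggett et~al.(1997)]{liggett1997} T.~M. Liggett, R.~H. Schonmann, and A.~M. Stacey. Domination by product measures. \emph{Annals of Probability}, 25, 1997.
\bibitem[Liu and Dietterich(2014)]{liu2014} L.-P. Liu and T.~G. Dietterich. Learnability of the superset label learning problem. In \emph{ICML}, 2014.
\bibitem[Lou and Hamprecht(2012)]{lou2012} X.~Lou and F.~A. Hamprecht. Structured learning from partial annotations. In \emph{ICML}, 2012.
\bibitem[Maass and Tur\'an(1994)]{maass1994} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, volume~I. MIT Press, 1994.
\bibitem[Mohajerin Esfahani et~al.(2018)]{mohajerin2018} P.~Mohajerin Esfahani, S.~Shafieezadeh-Abadeh, G.~A. Hanasusanto, and D.~Kuhn. Data-driven inverse optimization with imperfect information. \emph{Mathematical Programming}, 167, 2018.
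\bibitem[Oki and Sakaue(2026)]{oki2026} T.~Oki and S.~Sakaue. Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. arXiv:2602.01682, 2026.
\bibitem[Regev(2009)]{regev2009} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56, 2009.
\bibitem[Thomas(1995)]{thomas1995} R.~R. Thomas. A geometric Buchberger algorithm for integer programming. \emph{Mathematics of Operations Research}, 20, 1995.
\end{thebibliography}

\appendix

\section{Balanced agents}\label{app:balanced}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
Fix $s$ and an upper set $U$. All probabilities are conditional on $s$.

\emph{Part (1).} Here $r=\sigma=0$. Since $v-x\le v-\xi$ and $\xi\le x$,
\[
    \PP((v-x,0)\in U)\le\PP((v-\xi,0)\in U)=\PP((\xi,0)\in U)\le\PP((x,0)\in U).
\]
For the three listed agents, take respectively $\xi_i\sim\mathrm{Bin}(v_i,1/2)$, $\xi=v/2$, and $\xi_i$ uniform on $\{0,v_i\}$. In the first and last cases, such a $\xi\le x$ is obtained by discarding further units or components independently.

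\emph{Part (3).} If $y\in\X(s)$ and $y\ge v$, then $\langle\theta^*,y\rangle\ge\langle\theta^*,v\rangle$, so $y=v$ by uniqueness. Hence $x=v$ implies $z=(v,\sigma)$. We always have $\bar z\le(v,\sigma)$. If $(v,\sigma)\notin U$, then $\PP(\bar z\in U)=0$. Otherwise $\PP(z\in U)\ge\pi$.

\emph{Part (2).} Put $\eta:=1/(4D^3)$. Let $T$ contain each index independently with probability $\eta$, and let $x^T$ be $v$ with the components in $T$ set to zero. By discarding further units we may assume $x\ge x^T$. The vector $r$ in \eqref{eq:r} is nondecreasing in $x$. Writing $z(x)$ and $\bar z(x)$ for the two parts, we get $z(x)\ge z(x^T)$ and $\bar z(x)\le\bar z(x^T)$. It therefore suffices to construct a set $T'$ with the same law as $T$ such that
\begin{equation}\label{eq:couple}
    \bar z(x^T)\le z(x^{T'})\quad\text{always}.
\end{equation}
Join two indices if they have positive coefficients in a common row, and measure distances in this graph.

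\emph{Step 1 (distance at least $4$ between $T$ and $T'$ implies \eqref{eq:couple}).}
Let $y\in\X_{\ge x^T}(s)$, and let $i$ be at distance at least $2$ from $T$. We claim that $y_i=v_i$. This is clear if $v_i=1$. If $v_i=0$, then $v+e_i$ is infeasible, as shown in part (3), so it violates a row $A_l$ with $A_{li}>0$. The support of that row avoids $T$, so $A_lx^T=A_lv$. Thus $x^T+e_i$ violates the row too, and $A\ge0$ forces $y_i=0$.

Consequently $r_j=\sigma_j$ at $x^T$ for every row $j$ whose support is at distance at least $2$ from $T$. If $T$ and $T'$ are at distance at least $4$, they are disjoint, and the support of each row is at distance at least $2$ from one of them. In each coordinate, either $\bar z(x^T)$ vanishes or $z(x^{T'})$ equals $(v,\sigma)$. This gives \eqref{eq:couple}.

\emph{Step 2 (the coupling).}
A ball of radius $3$ has at most $D^3$ elements. Let $Y_i$ indicate that $T$ avoids the ball of radius $3$ around $i$. Put $\rho:=1/(2D^3)$, and let $Z_i:=Y_i\zeta_i$ for independent Bernoulli($\rho$) variables $\zeta_i$ that are independent of $T$.

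Fix $i$, and let $\mathcal{E}$ be an event of positive probability that specifies $Z_1,\ldots,Z_{i-1}$. Its probability given $T$ is a product of factors $\rho Y_l$ and $1-\rho Y_l$. Adding an index $j$ to $T$ changes at most $D^3$ of the $Y_l$, each from $1$ to $0$. It therefore multiplies this product by at most $(1-\rho)^{-D^3}\le2$. It follows that $\PP(\mathcal{E}\mid j\in T)\le2\PP(\mathcal{E}\mid j\notin T)$, hence $\PP(\mathcal{E}\mid j\in T)\le2\PP(\mathcal{E})$, and so $\PP(j\in T\mid\mathcal{E})\le2\eta$. A union bound over the ball gives
\[
    \PP(Z_i=1\mid\mathcal{E})\ge\rho\,(1-2\eta D^3)=\eta .
\]
For $i=1,\ldots,d$ in turn, if $Z_i=1$, put $i$ into $T'$ with probability $\eta/\PP(Z_i=1\mid Z_1,\ldots,Z_{i-1})$, using a fresh coin. Given the earlier $Z_l$ and the earlier coins, $i$ enters $T'$ with probability exactly $\eta$. Thus $T'$ has the law of $T$. Every $i\in T'$ has $Y_i=1$, so $T'$ is at distance at least $4$ from $T$.
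\end{proof}

\section{Transfer from the kept part to the missing part}\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix $s$ and $\theta$. Call $(u,\rho)\in\M\times\R^m_{\ge0}$ \emph{$\theta$-rigid} if $\theta$ selects $u$ in $F_s(Au+\rho)$.

Rigidity passes to smaller elements of $\M\times\R^m_{\ge0}$. Indeed, let $(u,\rho)$ be $\theta$-rigid, let $(u',\rho')\le(u,\rho)$, and let $y\in F_s(Au'+\rho')$ with $y\ne u'$. Then $u-u'\in\M$. Hence $y+u-u'$ lies in $F_s(Au+\rho)$ and differs from $u$. This gives $\langle\theta,y+u-u'\rangle<\langle\theta,u\rangle$, that is, $\langle\theta,y\rangle<\langle\theta,u'\rangle$.

By definition, $z$ is $\theta$-rigid if and only if $\theta$ selects $x$ in $G(s,x)$. For the missing part, $A(v-x)+\sigma-r=b-Ax-r$. Moreover
\[
    x+F_s(b-Ax-r)=\X_{\ge x}(s),
\]
where $\subseteq$ follows from $r\ge0$ and $\supseteq$ from \eqref{eq:r}. Hence $\bar z$ is $\theta$-rigid if and only if $\theta$ selects $v$ in $\X_{\ge x}(s)$.

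Since $(v,\sigma)$ is $\theta^*$-rigid and $z\le(v,\sigma)$, we obtain (1). Statement (2) is the passage from $z$ to $\bar z\le z$. For (3), let $U$ be the upper set generated by the elements of $\M\times\R^m_{\ge0}$ that are not $\theta$-rigid. It contains no $\theta$-rigid element. Apply Definition~\ref{def:balanced} to $U$, which depends only on $s$ and $\theta$, and average over $s$.
\end{proof}

\section{The fitting step}\label{app:fit}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
\emph{Part (1).} A weight $\theta$ lies in $\K(Z,u)$ if and only if $u$ is optimal in $Z$ for all $2d$ objectives $\theta\pm e_i$. So $2d$ oracle calls either confirm membership or return a violated inequality $\langle\theta\pm e_i,u-y\rangle\ge0$.

The set $\Conv Z$ is a polytope whose vertices have polynomial encoding length: their integer components are at most exponentially large, and their other components form a vertex of the corresponding slice. Thus $\K(Z,u)$ is a polyhedron described by inequalities of polynomial encoding length. For such polyhedra, a separation oracle allows one to decide emptiness and to optimize linear functions in oracle-polynomial time \citep[Theorem~6.4.9]{gls1988}. The constraint $\theta\ge\one$ ensures that a nonempty feasible set has a lexicographic minimum, which is a vertex. It is found by $d$ successive linear programs whose optimal values are the coordinates of that vertex.

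\emph{Part (2).} If $\theta^*$ selects $u$ in $Z$, it lies in the interior of the normal cone of $\Conv Z$ at $u$. For all large $t$, so do the vectors $t\theta^*+\one\pm e_i$. Hence $t\theta^*+\one\ge\one$ lies in all the finitely many sets $\K(Z,u)$.

\emph{Part (3).} Let $N:=N_0(\eta,\beta)$, and let $\hat\theta$ be the output. The convex set $\{\theta\ge\one\mid\theta<_{\mathrm{lex}}\hat\theta\}$ and the $N$ sets $\K(Z,u)$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of these sets. The subfamily contains the first set, because all the others contain $\hat\theta$. Hence there are at most $d$ pairs such that every sublist containing them has output $\hat\theta$.

Split the list into $2d$ blocks of equal size. For a set $S$ of $d$ blocks, let $\theta_S$ be $\Fit$ of those blocks. Then $\hat\theta=\theta_S$ for some $S$, and this $\theta_S$ satisfies the constraints of the other $N/2$ pairs. For a fixed $S$, those pairs are independent of $\theta_S$. So the probability that $\theta_S$ satisfies all of them and yet has violation probability above $\eta$ is at most $(1-\eta)^{N/2}$. A union bound over $S$ gives $\binom{2d}{d}(1-\eta)^{N/2}\le4^d\mathrm{e}^{-\eta N/2}\le\beta$.
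\end{proof}

\section{Proofs for the generalization analysis}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $N_2=O(d/\varepsilon)$ and $N_1=O(CN_2(d+\log(1/\beta)))$, so $N_1+JN_2+N_3$ has the stated order. The running time follows from Lemma~\ref{lem:fit}(1). Put $V(\theta):=\PP(\theta\notin\K(\X(s),v))$, so that $\RE\le V$.

\emph{Step 1 (the completions).}
By Lemma~\ref{lem:transfer}(1), Lemma~\ref{lem:fit}(3) applies to the pairs $(G(s,x),x)$. With probability at least $1-\beta/3$, the weight $\theta^0$ fails to select $x$ in $G(s,x)$ with probability at most $1/(4CN_2)$ over a fresh observation. Condition on such a $\theta^0$. By Lemma~\ref{lem:transfer}(3) and $N_2\ge2/\varepsilon$,
\[
    \delta:=\PP(\hat y\ne v)\le\frac1{4N_2}\le\frac\varepsilon8 .
\]

\emph{Step 2 (the candidates).}
Consider one batch. With probability at least $3/4$, $\Fit$ of the true pairs $(\X(s),v)$ has $V\le\varepsilon/8$, by Lemma~\ref{lem:fit}(3). With probability at least $1-N_2\delta\ge3/4$, all completions in the batch are correct, and then $\theta^j$ is that weight. Hence $V(\theta^j)\le\varepsilon/8$ with probability at least $1/2$. The batches are independent given $\theta^0$, so some candidate has $V\le\varepsilon/8$ except with probability $2^{-J}\le\beta/3$.

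\emph{Step 3 (validation).}
Condition on the candidates. The count of $\theta^j$ is binomial with $N_3$ trials and a parameter within $\delta$ of $V(\theta^j)$. We use the multiplicative Chernoff bounds. If $V(\theta^j)\le\varepsilon/8$, the parameter is at most $\varepsilon/4$, and the count is at least $\varepsilon N_3/2$ with probability at most $\mathrm{e}^{-\varepsilon N_3/12}$. If $V(\theta^j)>\varepsilon$, the parameter exceeds $7\varepsilon/8$, and the count is at most $\varepsilon N_3/2$ with probability at most
\[
    \exp\Bigl(-\frac12\Bigl(\frac37\Bigr)^2\frac{7\varepsilon N_3}{8}\Bigr)=\mathrm{e}^{-9\varepsilon N_3/112}.
\]
Both bounds are at most $\mathrm{e}^{-\varepsilon N_3/13}\le\beta/(3J)$. Except with probability $\beta/3$, no candidate is misjudged in this way, and then the output has $V\le\varepsilon$. The three failure probabilities sum to at most $\beta$.
\end{proof}

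\begin{proof}[Proof of Corollary~\ref{cor:dc}]
If $\theta^0$ is exact, the left side of \eqref{eq:branch} vanishes at $\theta^*$. Since $\bar\ell^{\mathrm{OS}}\ge0$, each of its minimizers has zero OS loss. By Lemma~\ref{lem:fit}(2), $\Fit$ of the pairs $(\X(s^n),v(s^n))$ selects $v(s^n)\ge x^n$ for every $n$.

For (1), Lemmas~\ref{lem:fit}(3) and~\ref{lem:transfer} show that, with probability at least $1-\beta/2$, each completion is wrong with conditional probability at most $\beta/(2N)$. A union bound over the $N$ observations finishes the proof. For (2), Lemmas~\ref{lem:transfer}(1) and~\ref{lem:fit}(2) show that $\theta^0$ selects $x^n$ in $G(s^n,x^n)$ for every $n$. The hypothesis gives $\bar z\le z$ at every observation, so Lemma~\ref{lem:transfer}(2) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\theta^0_t$ and $\theta_t$ be the weights of the two copies at the start of round $t$. The learner announces $\theta_t$. After seeing $(s_t,x_t)$, it computes $\hat y_t:=x^*(\theta^0_t;x_t,s_t)$. It passes $(G(s_t,x_t),x_t)$ to the first copy and $(\X(s_t),\hat y_t)$ to the second. It restarts the second copy whenever that copy has made $M+1$ mistakes since its last start.

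By Lemma~\ref{lem:transfer}(1), the first copy makes at most $M$ mistakes. Let $W$ be the number of rounds with $\hat y_t\ne v(s_t)$. The weight $\theta^0_t$ is determined by the past, so Lemma~\ref{lem:transfer}(3) applies conditionally in every round. Summing over the rounds gives $\mathbb{E}W\le CM$.

Each run of the second copy that ends in a restart contains a round with $\hat y_t\ne v(s_t)$. So that copy makes at most $(M+1)W+M$ mistakes in total. In a round where it makes no mistake and $\hat y_t=v(s_t)$, the weight $\theta_t$ selects $v(s_t)$. The number of other rounds is at most $(M+2)W+M$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:ellipsoid}]
If $y\in G(s,x)$, then $y+v-x\in\X(s)$, so the reduced regions also lie in $\{0,\ldots,B\}^d$. Consider the polyhedron
\[
    Q:=\{\theta\ge\one\mid\langle\theta,g\rangle\ge1\text{ for all }g\in\{-B,\ldots,B\}^d\text{ with }\langle\theta^*,g\rangle>0\}.
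\]
It contains a neighborhood of $t\theta^*+2\cdot\one$ for large $t$, and its inequalities have encoding length $O(d\log(B+1))$. The ellipsoid method for finding a point of $Q$ can therefore receive only polynomially many violated inequalities. Run it, enforce $\theta\ge\one$ directly, and hold its current center $\theta$ as the weight.

Let $\tau$ be a common denominator of the entries of $\theta$. By integrality, $\theta$ selects $u$ in $Z$ if and only if $u$ is optimal for all objectives $\theta\pm e_i/(2\tau B)$. If not, the oracle returns a point $y\ne u$ with $\langle\theta,y-u\rangle\ge0$. When $\theta^*$ selects $u$, the vector $g=u-y$ then gives a violated inequality of $Q$. On sequences that are not consistent with $\theta^*$, we stop updating once the iteration bound is reached.
\end{proof}

\section{Proof of the lower bound}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
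Take $L:=\lambda$ in cases (1) and (3), and $L:=\varphi(t_0)$ in case (2). Identify $\Z_q$ with $\{0,\ldots,q-1\}$, and put $H:=\lambda q^2$. The integer inner product $\langle w,a\rangle$ of $w,a\in\Z_q^\lambda$ lies in $\{0,\ldots,H\}$. The forward problem is a product of $\lambda$ blocks on disjoint variables.

\emph{Step 1 (one block).}
A block is specified by $(a,\nu)\in\Z_q^\lambda\times\Z_q$. For $k\in\{0,\ldots,H\}$, let $\lab(k):=0$ if $\nu-k$ is at distance less than $q/4$ from $q\Z$, and $\lab(k):=1$ otherwise. The nonnegative integer variables are $u_k$, $g_k$, $h_{kj\alpha}$ (for $0\le k\le H$, $1\le j\le\lambda$, $\alpha\in\Z_q$) and two label variables $l_0,l_1$. With the abbreviation $t_k:=L+1-u_k$, the rows in cases (1) and (2) are
\begin{align}
    g_k&\le L+(L+1)t_k,\label{eq:row1}\\
    h_{kj\alpha}&\le L+[a_j=\alpha]\,t_k,\label{eq:row2}\\
    l_\gamma&\le\textstyle\sum_{k:\lab(k)=\gamma}t_k\qquad(\gamma=0,1),\label{eq:row3}\\
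    l_0+l_1&\le1,\label{eq:row4}
\end{align}
where $[\cdot]$ is the indicator. In case (3), delete the variables $g_k$ and replace \eqref{eq:row1} by the bounds $u_k\le L+1$. After the $u_k$ are moved to the left, all coefficients are nonnegative integers and no column is zero. We call \eqref{eq:row1}--\eqref{eq:row4} the \emph{main rows}; the bounds in case (3) are not main rows.

Consider a feasible point at which all main rows hold with equality. In cases (1) and (2), $g_k\ge0$ gives $t_k\ge-L/(L+1)$, so $t_k\ge0$ by integrality. In case (3), the bounds give $t_k\ge0$. Rows \eqref{eq:row3} and \eqref{eq:row4} give $\sum_kt_k=1$. These points are therefore exactly $v^0,\ldots,v^H$, where $v^k$ has $t_k=1$ and all other $t_{k'}=0$. At $v^k$,
\begin{equation}\label{eq:values}
    l_{\lab(k)}=1,\quad l_{1-\lab(k)}=0,\quad u_{k'},h_{k'j\alpha}\in\{L,L+1\},\quad g_{k'}\in\{L,2L+1\}.
\end{equation}

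\emph{Step 2 (the true weight).}
For a secret $w\in\Z_q^\lambda$, let $\theta'\ge0$ give $h_{kj\alpha}$ the weight $2k\alpha w_j+[j=1](H^2-k^2)$, and give the other variables weight $0$. Then
\[
    \langle\theta',v^k\rangle=L\|\theta'\|_1+H^2+\langle w,a\rangle^2-\bigl(k-\langle w,a\rangle\bigr)^2 .
\]
Let $\omega$ be the sum of the coefficient vectors of the main rows. It does not depend on $(a,\nu)$, because each $u_k$ occurs in exactly $\lambda$ rows \eqref{eq:row2} and exactly one row \eqref{eq:row3}. Put $\Lambda:=1+(2L+1)\|\theta'\|_1$. Let $\theta^*$ be $\theta'+\Lambda\omega$ on every block, normalized to the simplex.

Every feasible $y$ has $h_{kj\alpha}\le2L+1$, and so $0\le\langle\theta',y\rangle<\Lambda$. The value $\langle\omega,y\rangle$ is a constant minus the total slack of the main rows, which is a nonnegative integer. An optimal solution therefore has no such slack, and the unique optimal solution of the block is $v^{\langle w,a\rangle}$. In cases (1) and (2) the problem is tight.

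\emph{Step 3 (the oracle).}
Take any rational objective and right-hand side, and round the latter down. Each variable $g_k$ or $h_{kj\alpha}$ occurs in a single row, with coefficient $1$ and together with at most one $u_k$. We may set it to $0$ if its objective coefficient is nonpositive, and to the remaining capacity of its row otherwise. This leaves a linear objective in $(u,l)$, integer upper bounds on the $u_k$, and the rows \eqref{eq:row3} and \eqref{eq:row4}. In those rows, each $u_k$ has a single entry $1$. Each $l_\gamma$ has one entry $1$ in \eqref{eq:row3} and one in \eqref{eq:row4}. This is a submatrix of the incidence matrix of a bipartite graph, so it is totally unimodular. Linear programming thus solves each block in polynomial time.

\emph{Step 4 (the states and the agent).}
Choose $w$ uniformly; it indexes the learning problem. To draw a state, choose independently for each block a uniform $a$, an error $e\sim\chi_\lambda$ and a uniform bit $\gamma$, and put
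\[
    \nu:=\langle w,a\rangle+e+\gamma\lfloor q/2\rfloor\bmod q .
\]
If $|e|\le q/8$, then $\lab(\langle w,a\rangle)=\gamma$, because $q/8<q/4\le\lfloor q/2\rfloor-q/8$.

Let $x^\circ$ agree with $v$ on the label variables and equal $L$ on all others. By \eqref{eq:values}, $x^\circ\le v$. In case (2) the agent plays $x^\circ$. It is $\varphi$-bounded, because $2L+1\le t_0$ gives $\varphi(v_i)\le\varphi(t_0)=L$ on all non-label variables.

In cases (1) and (3) the agent plays the componentwise maximum of $x^\circ$ and $\xi$, with $\xi$ as in Definition~\ref{def:agents}. It is $p$-retaining, and $x\ge v-\one$ in case (3). For a non-label variable in case (1), Hoeffding's inequality gives
\[
    \PP(\xi_i>L)\le\PP\bigl(\mathrm{Bin}(2L+1,p)\ge L+1\bigr)\le\mathrm{e}^{-2(1/2-p)^2(2L+1)}.
\]
In case (3), $\PP(\xi_i>L)\le p^{L+1}$. Since $L=\lambda$, both bounds are negligible.

In all three cases Assumption~\ref{assu:real} holds. Except with negligible probability, the action in every block is
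\begin{equation}\label{eq:sim}
    l_\gamma=1,\qquad l_{1-\gamma}=0,\qquad\text{all other variables equal to }L.
\end{equation}

\emph{Step 5 (the reduction).}
Fix a general learner. We are given samples $(a,\nu')$ from one of the two distributions in Assumption~\ref{assu:lwe}. Turn each sample into a block by drawing a uniform bit $\gamma$, setting $\nu:=\nu'+\gamma\lfloor q/2\rfloor\bmod q$, and using the action \eqref{eq:sim}. Group the blocks into observations. Run the learner on them within its polynomial time bound, answering oracle calls by Step 3, and then give it one more state. Accept if its output is feasible and dominates the action constructed for that state.

If the samples are LWE samples, Step 4 shows that this experiment is at negligible statistical distance from the real one, since it uses polynomially many blocks. The acceptance probability is then the average success probability up to a negligible term.

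If the samples are uniform, each $\nu$ is independent of its bit $\gamma$. The $\lambda$ bits of the last state are then uniform and independent of everything that the learner sees. By \eqref{eq:row4}, a feasible point dominates \eqref{eq:sim} for at most one value of $\gamma$ in each block. The acceptance probability is at most $2^{-\lambda}$.

By Assumption~\ref{assu:lwe}, the two acceptance probabilities differ negligibly. Hence the average success probability is negligible.
\end{proof}

\end{document}
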